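# The Same Prices for Every Group: Optimal Regret for Pricing Experiments under Exact Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two customer groups can have the same average price and still be offered very different prices. We ask what it costs a seller who is learning demand to give all groups *exactly the same empirical distribution of offers* after $T$ rounds, while leaving at most $B$ offers unmatched after any earlier round. We assume linear demand with a common slope, Gaussian noise, bounded nondegenerate log-concave contexts of unknown law, and rounds of fixed group composition. For $2\le B\le\sqrt T$, the minimax regret against the best exactly fair prices in hindsight is
$$\Theta\big(\sqrt T+T(\log B)^2/B^2\big).$$
The second term is paid on every instance, even with known demand. The first is unavoidable only near instances where the groups' oracle-price distributions are translates of one another. On every other instance, parity itself identifies the slope. The same algorithm then has slope mean squared error $O(1/T)$ and regret $O(T(\log B)^2/B^2)$, which is $O(\log^2T)$ at $B=\sqrt T$. For independently drawn group labels, a variant has regret $O(\sqrt T)$ against the fair population optimum and, with high probability, terminal total variation distance $O(T^{-3/4}\log T)$.

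## 1 Introduction

A pricing experiment leaves a record of offers, and its fairness is judged on that record. Anonymous (2026) measures fairness by the gap between group-average prices. That work shows that a queue-regularized Random Shock Design closes the gap at root-mean-square rate $\sqrt{\log T/T}$ while the demand slope remains estimable. It also defines a fair revenue benchmark, but gives no sublinear regret bound against it. This leaves two questions: how alike can the groups' records be made, and at what cost?

Equal averages still allow one group to receive all of the highest prices. We therefore require identical empirical price distributions, so that no statistic of those distributions can tell the groups apart. Strack and Yang (2025) study this requirement for a population with known demand. It is much more demanding on a finite record, since two independent samples from the same continuous distribution share no price at all. Every price quoted to one group becomes a debt to the others, and the debt remains after the demand estimates have changed.

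Our method, Balanced Rank Pricing (BRP), offers all groups a common menu and assigns its prices by within-group rank. A tree of counters moves the ranks slightly, so that every group uses the menu at nearly the same pace and finishes it exactly.

This rule also affects learning. Oracle prices are linear in the customer features, so they cannot separate the effect of price from the effect of the features. Equalizing averages only adds a constant to each group's prices, which leaves the collinearity in place. Equalizing distributions changes the shape of the pricing rule and removes the collinearity, unless the groups differ only by a shift.

We prove three results in the linear-demand, log-concave-context model of Section 3.

1. **The optimal regret under exact parity.** With fixed group composition and $2\le B\le\sqrt T$, the minimax regret is $\Theta(\sqrt T+T(\log B)^2/B^2)$. In particular, regret $O(\sqrt T)$ is attainable exactly when $B$ is at least of order $T^{1/4}\log T$.
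2. **A dichotomy for the cost of learning.** Near an instance whose groups are translates, regret $\Omega(\sqrt T)$ is necessary, and regret times slope error is bounded below. At every other instance both obstructions disappear. BRP does not need to know which case holds.
3. **Random arrivals.** With independent labels, regret $O(\sqrt T)$ is compatible with terminal total variation distance $O(T^{-3/4}\log T)$, with high probability.

## 2 Related Work

**Pricing experiments and demand learning.** Uninformative prices force regret of order $\sqrt T$ (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014; Chai et al., 2024). Random shocks identify the slope, at a revenue cost inversely related to the estimation error (Nambiar et al., 2019; Simchi-Levi & Wang, 2023). Logarithmic regret is known when optimal prices are themselves informative (Broder & Rusmevichientong, 2012; Qiang & Bayati, 2016). We determine when parity makes them informative.

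**Balancing and dynamic matching.** The inverse-square cost of confining one queue goes back to Berry and Gallager (2002). Yang et al. (2025) study a related trade-off with learning. Balancing Haar coefficients online is an idea of Dwivedi et al. (2019), also used by Bansal et al. (2020). Chen et al. (2026) assign random customers to a fixed pool.

The closest rate is in dynamic matching on a line with a stock of $m$ random supply units. There the optimal mean distance has order $(\log m)/m$ (Kanoria, 2021; 2026), and our per-round cost is the square of this rate. In our problem the seller chooses the points on both sides, the cost is quadratic, and the imbalance is a signed measure that must return to zero. We prove both bounds directly.

**Fair pricing.** Cohen et al. (2025) and Xu et al. (2023) learn demand under constraints on price gaps or expected prices. Other fairness constraints raise the regret to order $T^{4/5}$ (Chen et al., 2021) or $T^{2/3}$ (Chen et al., 2023). In bandits, Grazzi et al. (2022) use within-group ranks, and Xue et al. (2026) exploit exploration induced by individual fairness. Our population benchmark is the Wasserstein barycenter known from fair regression (Chzhen et al., 2020; Le Gouic et al., 2020), and we use its dual potentials (Agueh & Carlier, 2011). We know of no earlier regret analysis for exact equality of realized price distributions.

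## 3 Problem Setup

There are $T$ rounds. In each round $K$ customers arrive one at a time, in positions $i=1,\dots,K$. Position $i$ has a fixed group label $g(i)$. There are at least two groups, and group $g$ fills $k_g\ge1$ positions, so its share is $\omega_g=k_g/K$. Some control of the group sizes is needed for exact parity, because coprime sizes would force a single price for everyone.

The seller sees a context $x$ and the label $g$, posts a price $p$ in an interval $[\underline p,\overline p]$ of length $W$, and observes
$$D=bp+\theta^\top x+\eta_g+\varepsilon .$$
Write $\vartheta=(b,\theta,\eta)$, and let $\phi$ stack $x$ and the group indicators. The oracle price and the expected revenue are
$$o=\frac{\theta^\top x+\eta_g}{2|b|},\qquad r(p)=|b|\,o^2-|b|\,(p-o)^2 .$$

- **(A1)** The parameter $\vartheta$ lies in a known compact set $\Theta$ with nonempty interior. On $\Theta$ we have $b<0$, $\theta\ne0$, and $o\in[\underline p,\overline p]$ for all $x\in[0,1]^d$ and all $g$.
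- **(A2)** Contexts are independent. In group $g$ they have an unknown log-concave density on $[0,1]^d$ with covariance at least $\kappa I$, where $\kappa>0$.
- **(A3)** The noises are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the contexts.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,K,\kappa,\sigma,\Theta$ and the price interval.

**Fairness and regret.** Let $\|\cdot\|$ denote the total mass of the absolute value of a signed measure, and put
$$\nu_{g,t}=\frac1{k_g}\sum_{s\le t}\ \sum_{i:g(i)=g}\delta_{p_{s,i}},\qquad \Gamma_t=\frac12\max_{g,h}\|\nu_{g,t}-\nu_{h,t}\| .$$
For two groups with one position each, $\Gamma_t$ counts the offers to one group that cannot be paired with an equal offer to the other. In general, $\Gamma_t/t$ is the largest total variation distance between empirical price distributions. The group averages differ by at most $W\Gamma_t/t$.

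A policy is **$B$-fair** if, almost surely, $\Gamma_t\le B$ for every $t$ and $\Gamma_T=0$. Its regret is
$$R=\mathbb E\Big[\max_{\mathbf p':\,\Gamma_T(\mathbf p')=0}\ \sum_{t,i}r_{t,i}(p'_{t,i})-\sum_{t,i}r_{t,i}(p_{t,i})\Big].$$
The benchmark knows demand and all contexts, and it faces no running cap. We write
$$\rho=(\log B)^2/B^2 .$$

**Fair prices.** Let $Q_g$ be the quantile function of $o$ in group $g$. Put $Q=\sum_g\omega_gQ_g$, and let $F$ be the distribution function with quantile function $Q$. A customer has rank $U=Q_g^{-1}(o)$ and *fair price* $f=Q(U)$. The distance of the fair price from the linear rules is $\zeta$, where
$$\zeta^2=\min_\alpha\sum_g\omega_g\,\mathbb E_g(f-\phi^\top\alpha)^2 .$$
The *loss* from offering this customer the price $p$ is
$$\ell(p)=2\int_f^p\big(S_g(y)-o\big)\,dy,\qquad S_g(y)=y+Q_g(F(y))-Q(F(y)).$$
Let $\mathcal L$ denote a policy's expected total loss.

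**Proposition 1 (Fair benchmark).** *Assume (A1)–(A3).*

*(i) Every policy with $\Gamma_T=0$ satisfies $|b|\mathcal L-C\le R\le|b|\mathcal L$.*

*(ii) For all $p,p'$,*
$$c\,(F(p)-U)^2\le\ell(p)\le K(p-f)^2,\qquad \ell(p)\le2\ell(p')+2K(p-p')^2. \tag{1}$$

*(iii) We have $\zeta=0$ if and only if the groups' oracle-price distributions are translates of one another.*

For example, $\zeta>0$ whenever $\theta^\top x$ has different variances in two groups.

## 4 BRP: Design and Analysis

BRP is assembled from *runs*. A run lasts $n$ rounds, where $n$ is a power of two. It uses a fixed estimate $\hat\vartheta\in\Theta$ and a fixed function $\hat Q:[0,1]\to[\underline p,\overline p]$. Each position is treated separately, and its $t$-th customer in the run is priced in three steps.

1. Compute the estimated oracle price $\hat o_t$. Form the rank $V_t=(\#\{s<t:\hat o_s<\hat o_t\}+\xi_t)/t$, where $\xi_t$ is an independent uniform variable on $[0,1)$.
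2. Apply the correction of Section 4.1. It moves $V_t$ to a point $X_t$ in a leaf of a fixed dyadic tree.
3. Offer the average of $\hat Q$ over that leaf.

**Algorithm 1 (BRP).** Start from any $\hat\vartheta_0\in\Theta$ and any constant feasible $\hat Q_0$. For $k=1,2,\dots$, let $n_k=2^k$, and let $m_k$ be the least power of two with $m_k\ge\sqrt{n_k}+\rho n_k$. Epoch $k$ uses $(\hat\vartheta_{k-1},\hat Q_{k-1})$ and proceeds as follows.

1. If fewer than $n_k+m_k$ rounds remain, fill them with runs of distinct lengths. Report the slope $\hat b$ of $\hat\vartheta_{k-1}$ and stop.
2. Perform a *main run* of $n_k$ rounds. Let $\lambda_k$ be the least eigenvalue of the Gram matrix of its regressors $(p,\phi)$.
3. If $\lambda_k<m_k$, perform a *probe*: offer everyone $\underline p$ for $m_k/2$ rounds and $\overline p$ for $m_k/2$ rounds. Otherwise perform another run of $m_k$ rounds.
4. Fit least squares to the main run and the probe, if there was one. Let $\hat\vartheta_k$ be a nearest point of $\Theta$.
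5. Compute each group's empirical quantile function of oracle prices under $\hat\vartheta_k$, using the contexts of the main run. Let $\hat Q_k$ be their average with weights $\omega_g$.

### 4.1 Rank correction

A *node* is a half-open dyadic interval $v\subseteq[0,1)$, with length $|v|$. It is an *edge node* if one of its endpoints is $0$ or $1$. The maximal nodes that are not edge nodes are called *blocks*. They are the intervals $[2^{-i},2^{1-i})$ for $i\ge2$ and their mirror images.

Put $J=\lceil\log_2B\rceil$ and $B_i=2^{-i/3}B/20$. Each node has a budget:
$$\beta_v=\begin{cases}B_i,& v\text{ is an edge node of length }2^{-i},\\ 2^{-j}B_i/\sqrt J,& v\text{ lies }j\ge0\text{ levels below a block of length }2^{-i}.\end{cases}$$
Starting from $[0,1)$, split a node into its two halves whenever $\beta_v\ge1$ and $n|v|\ge2$.

A split node will be visited $m=n|v|$ times, and it records a sign $\pm1$ at each visit. Set $L=1+\min\{\lfloor\beta_v\rfloor,m\}$. The *sign law* of the node has two stages.

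- For the first $(m-L^2)^+$ steps, the next sign has conditional mean $-\tan\frac{\pi}{2L}\tan\frac{\pi h}{2L}$, where $h$ is the sum of the earlier signs.
- The remaining steps form a uniformly random path that keeps the sum in $(-L,L)$ and ends at zero.

When a point $y$ reaches $v$, let $\delta$ be the conditional mean of the next sign under this law. Cut $v$ at the fraction $(1+\delta)/2$ of its length. Map the left piece onto the left half of $v$, and the right piece onto the right half, by increasing affine maps. Record $+1$ for left and $-1$ for right, and pass the image $y'$ to that child. Thus
$$y=y'+\delta\operatorname{dist}(y',\partial v). \tag{2}$$

Let $\Pi$ denote averaging over each leaf.

**Proposition 2 (Rank correction).** *Let $B\ge2$. For every input sequence, the numbers $N_v(t)$ of points sent to the leaves satisfy*
$$N_v(n)=n|v|,\qquad \sum_{\text{leaves }v}\big|N_v(t)-t|v|\big|\le B\quad(t\le n). \tag{3}$$
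*If the inputs are independent and uniform, the points received by each leaf are uniform on it. Under (A1)–(A2) we then have*
$$\sum_{t=1}^n\mathbb E\big(Q(X_t)-Q(V_t)\big)^2+n\|\Pi Q-Q\|_2^2\le C(\rho n+\log 2n). \tag{4}$$

The rate relies on two cancellations. Imbalances at different levels are orthogonal, so each level may use a share $1/\sqrt J$ of the budget. Displacements at different levels are nearly uncorrelated, so their squares add.

### 4.2 Estimation, regret, and price parity

**Theorem 1 (Upper bounds).** *Assume (A1)–(A3) and $2\le B\le\sqrt T$. BRP is $B$-fair, and*
$$R\le C\big(\sqrt T+\rho T\big),\qquad \mathbb E(\hat b-b)^2\le\frac{C}{\sqrt T+\rho T}.$$
*For every $\zeta_0>0$ there is a constant $C(\zeta_0)$ such that, whenever $\zeta\ge\zeta_0$,*
$$R\le C(\zeta_0)\,\rho T,\qquad \mathbb E(\hat b-b)^2\le C(\zeta_0)/T .$$

At $B=\sqrt T$, every instance with $\zeta>0$ therefore has identical terminal price distributions, regret $O(\log^2T)$, and slope error $O(1/T)$.

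### 4.3 Regret lower bounds

**Theorem 2 (Lower bounds).** *Assume (A1)–(A3).*

*(a) Let $T\ge C$ and $2\le B\le\sqrt T$. On every instance, every $B$-fair policy has $R\ge c\rho T$. This holds even if the policy knows $\vartheta$ and the context laws.*

*(b) Fix the context laws, an interior point $\vartheta_0$ of $\Theta$ with $\zeta=0$, and a neighborhood $\mathcal N\subseteq\Theta$ of $\vartheta_0$. There is $c_0>0$ such that, for all large $T$, every policy with $\Gamma_T=0$ on $\mathcal N$ and every estimator satisfy*
$$\sup_{\mathcal N}R\ge c_0\sqrt T,\qquad \sup_{\mathcal N}R\ \cdot\ \sup_{\mathcal N}\mathbb E(\hat b-b)^2\ge c_0 .$$

Identical context laws give $\zeta=0$. Together with Theorem 1, this shows that the minimax regret is $\Theta(\sqrt T+\rho T)$. At each instance with $\zeta>0$, BRP has the same regret order as the best $B$-fair seller who knows demand.

## 5 Random Arrivals

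Suppose now that one customer arrives in each of $T$ periods. Labels are independent, with unknown probabilities $\omega_g\ge1/K$. The benchmark is $T\sum_g\omega_g\mathbb E_g\,r(f)$. By identity (7) below, this is the best expected revenue of a pricing rule that gives all groups the same price distribution.

**Theorem 3 (Random labels).** *Under (A1)–(A3) and for $T\ge C$, some policy has expected revenue at most $C\sqrt T$ below this benchmark and has the following property. With probability at least $1-1/T$, at every $t\le T$, the empirical price distributions of any two observed groups are within $CT^{1/4}\log T/t$ in total variation.*

## 6 Discussion

The fairness guarantee of BRP follows from (3) on every path, so it survives any error in the demand model. The fast estimation rate does depend on the model, because it uses the difference between fair prices and linear rules. A seller who doubts linearity still has a reason to use random shocks.

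Regret here is measured against exactly fair prices. Those prices can earn order $T$ less than unconstrained prices, and no learning method recovers that amount.

Two questions are not settled. When $\zeta>0$ and only terminal parity is required, we do not know whether $\log^2T$ is optimal. For random labels, we prove only the upper bound in Theorem 3.

## 7 Conclusion

In the model studied here, a seller can personalize prices and learn demand while giving every group the same record of offers. Keeping at most $B$ offers unmatched costs order $(\log B)^2/B^2$ per round for $2\le B\le\sqrt T$. The usual $\sqrt T$ cost of learning is added only near instances whose groups differ by a shift.

## A Proofs

We first reduce regret to the loss $\ell$. We then analyze one node, one tree, one run, and the whole algorithm. The lower bounds and the random-label result come last.

### A.1 Quantile estimates

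We use three standard facts about log-concavity (see Bobkov & Ledoux, 2019, Appendix B).

- Linear images of log-concave laws are log-concave.
- A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation.
- Its composition with its quantile function is positive and concave on $(0,1)$.

By (A1)–(A2), the variance of $o$ is bounded below in each group. Hence $o$ has density at most $C$, and $Q_g'\ge c$. Concavity and positivity of $1/Q_g'$ give
$$Q_g'(s)\le Q_g'(u)\max\Big\{\frac us,\ \frac{1-u}{1-s}\Big\}. \tag{5}$$
For $s\le u\le1/2$, this gives $Q_g'(u)\le2Q_g'(s)$. Write $\bar u=\min\{u,1-u\}$. Integrating in $s$, and using symmetry for the first bound, we obtain
$$\bar u\,Q_g'(u)\le2W,\qquad uQ_g'(u)\le4\big(Q_g(u)-Q_g(u/2)\big)\ \ \text{for }u\le\tfrac12 . \tag{6}$$
All of these inequalities pass to $Q$ by averaging.

**Lemma 1.** *Let $Y_u\in[0,1]$ satisfy $\mathbb E(Y_u-u)^4\le C(\bar u/m)^2$ whenever $\bar u\ge1/m$. Then $\int_0^1\mathbb E(Q_g(Y_u)-Q_g(u))^2du\le C/m$, and likewise for $Q$.*

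*Proof.* The region $\bar u<1/m$ contributes at most $2W^2/m$. Elsewhere, by (5) and (6), the event $|Y_u-u|\le\bar u/2$ contributes at most $CQ_g'(u)^2\bar u/m\le CQ_g'(u)/m$. Its complement has probability at most $C/(m\bar u)^2$. Both bounds integrate to at most $C/m$. ∎

By the binomial and beta moment formulas, the lemma applies to each of the following:

- $Y_u=(\mathrm{Bin}(m-1,u)+\xi)/m$ with $\xi\in[0,1]$;
- the $\lceil mu\rceil$-th smallest of $m$ independent uniform variables;
- $Y_u=\lceil mu\rceil/m$.

In particular, an empirical quantile function of $m$ oracle prices has expected squared $L^2$ error at most $C/m$.

### A.2 Proof of Proposition 1

**Part (ii).** On the range of $Q$ we have $S_g=Q_g\circ F$, and outside that range $S_g$ has slope one. Increments of $Q_g$ are at most $K$ times those of $Q$. So $S_g$ is nondecreasing and $K$-Lipschitz, with $S_g(f)=o$. This gives $0\le\ell(p)\le K(p-f)^2$. Also,
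$$\ell(p)\ge\ell(Q(F(p)))=2\int_U^{F(p)}\big(Q_g(s)-Q_g(U)\big)Q'(s)\,ds\ge c\,(F(p)-U)^2 .$$
A nonnegative function on $\mathbb R$ with $2K$-Lipschitz derivative satisfies $\ell'^2\le4K\ell$. Therefore $\ell(p)\le(\sqrt{\ell(p')}+\sqrt K|p-p'|)^2$, which completes (1).

**Part (i).** Put $\psi_g(p)=2\int_0^p(y-S_g(y))\,dy$. Since $\sum_g\omega_gS_g(y)=y$,
$$\frac{r(f)-r(p)}{|b|}=\ell(p)+\psi_g(p)-\psi_g(f),\qquad \sum_g\omega_g\psi_g=0. \tag{7}$$
On a path with $\Gamma_T=0$, the terms $\psi_g(p)$ sum to zero. Hence $R/|b|$ equals $\mathcal L$ minus the expected minimum total loss over such paths.

That minimum is nonnegative. To bound it above, sort the customers of each position by rank and offer the $j$-th the price $Q(j/T)$. This path has $\Gamma_T=0$. By (1) and the last two cases of Lemma 1, its expected loss is at most $C$.

**Part (iii).** If the distributions are translates, then $f-o$ is constant within each group, so $\zeta=0$.

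Conversely, suppose $f=\alpha^\top x+\alpha_g$ almost surely. On the interior of each group's support, $f$ is a continuous, strictly increasing function of $\theta^\top x$. Thus $\alpha$ is a positive multiple of $\theta$. It follows that $Q-sQ_g$ is constant for some $s>0$ that does not depend on $g$. So the $Q_g$ differ by constants. ∎

### A.3 One node

The first stage of the sign law is the classical Doob transform of a simple random walk confined to an interval. Let $\delta_r$ be the conditional mean of the $r$-th sign, and put $\gamma_r=\mathbb E\delta_r^2$.

**Lemma 2.** *For even $m$ and $\beta\ge1$, the sign law is well defined and invariant under reversing all signs. Its partial sums lie in $[-\beta,\beta]$ and end at zero. Moreover,*
$$\sum_{r\le m}\gamma_r\le C\Big(\frac m{\beta^2}+\log2m\Big),\qquad \sum_{r\le m}\gamma_r^2\le C\Big(\frac m{\beta^4}+\log2m\Big).$$

*Proof.* Put $a=\pi/(2L)$. Symmetry and the bounds on partial sums are immediate once the law is well defined.

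*First stage.* If this stage is nonempty, then $L=1+\lfloor\beta\rfloor$. The sum moves from $h$ to $h\pm1$ with probability
$$\frac{\cos(a(h\pm1))}{2\cos a\,\cos(ah)} .$$
This chain stays in $(-L,L)$ and has stationary law $\cos^2(ah)/L$. Each parity class has mass $1/2$.

Start a second copy from the stationary law conditioned on even $h$. The absolute values of the two copies are nearest-neighbor chains of equal parity, so they can be coupled without crossing. The law of the second copy is always at most twice the stationary law. Since $\delta^2$ increases with $|h|$,
$$\gamma_r\le2\tan^2a\sum_{|h|<L}\frac{\sin^2(ah)}L\le\frac C{\beta^2}.$$

*Second stage.* This stage has $M=\min\{m,L^2\}$ steps and starts at some $h$ with $h+M$ even. Diagonalizing the path graph gives the probability that a simple random walk from $h$ stays in $(-L,L)$ and ends at zero:
$$q=\frac1L\sum_{j\text{ odd},\ 0<j<2L}\cos^M(ja)\cos(jah).$$
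Note that $\cos^Ma\ge c$. If $m\le L^2$, then $h=0$ and $M$ is even, so $q\ge c/L$.

Otherwise $M=L^2$. The terms $j$ and $2L-j$ agree, and a term with $j=L$ vanishes. For odd $j<L$,
$$|\cos(jah)|\le j\cos(ah),\qquad \cos(ja)\le e^{-(j^2-1)a^2/2}\cos a .$$
The second inequality holds because $\log\cos x+x^2/2$ decreases on $[0,\pi/2)$. Since $\sum_{j\ge3}je^{-(j^2-1)\pi^2/8}<1/2$ and $\cos(ah)\ge1/L$, we get $q\ge c/L^2$.

The second stage is therefore well defined. Its relative entropy with respect to fair signs is $\log(1/q)\le C\log2m$. By the chain rule and Pinsker's inequality, its $\gamma_r$ sum to at most $C\log 2m$. Finally, $\gamma_r^2\le\gamma_r$. ∎

### A.4 Proof of Proposition 2

**Counts.** A sign of conditional probability zero corresponds to an empty piece of the node, so it is never recorded. Each split node therefore sends exactly half of its points to each child, and its current sum $h_v$ satisfies $|h_v|\le\beta_v$.

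Let $H_v$ equal $1$ on the left half of $v$, $-1$ on the right half, and $0$ elsewhere. The sum in (3) is the $L^1$ norm of $\sum_vh_vH_v/|v|$, taken over split nodes. An edge node of length $2^{-i}$ contributes at most $B_i$.

A block $I$ of length $2^{-i}$ has at most $J$ split levels. By Cauchy–Schwarz and orthogonality, its nodes together contribute at most
$$\Big(|I|\sum_{v\subseteq I}\frac{\beta_v^2}{|v|}\Big)^{1/2}\le B_i .$$
The total is at most $4\sum_{i\ge0}B_i\le B$, which proves (3).

**Independence.** Suppose the inputs to a node are independent and uniform. Given the past and the new sign, the relative position of the output in its child is uniform. The conditional law of the sign depends only on earlier signs. Hence the signs follow the sign law, and the relative positions are independent uniforms, independent of all the signs.

The two children thus receive independent uniform input sequences. By induction, every node receives independent uniform inputs, and the sign sequences of different nodes are independent.

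Put $\Lambda=\log2n$. We measure a sequence of displacements $(e_t)$ by the norm $(\sum_t\mathbb Ee_t^2)^{1/2}$.

**Displacement at edge nodes.** At the root, (2), (5) and (6) give $|Q(y')-Q(y)|\le4W|\delta|$ when $|\delta|\le1/2$. The same bound is trivial for larger $|\delta|$. So the root contributes norm at most $C(n/B^2+\Lambda)^{1/2}$.

At $[0,2^{-i})$ with $i\ge1$, equation (2) gives $|y-y'|\le|\delta|y'$, and hence $y'\ge y/2$. We claim that
$$|Q(y')-Q(y)|\le16|\delta|\,\big(Q(2^{-i})-Q(y/2)\big).$$
For $|\delta|>1/2$ this follows from monotonicity. For $|\delta|\le1/2$ we have $y'\le2y$, so (5) bounds the left side by $4|\delta|yQ'(y)$, and (6) applies.

The input $y$ is uniform on the node and independent of $\delta$. With $q_j=Q(2^{-j})-Q(2^{-j-1})$, the last factor in the claim has $L^2$ norm at most
$$w_i=\sum_{j\ge i}2^{(1+i-j)/2}q_j .$$
These numbers satisfy $\sum_iw_i\le CW$. Also $2^{-i}/B_i^2\le C/B^2$. By Lemma 2 and Minkowski's inequality, the left edge nodes contribute norm at most $C(n/B^2+\Lambda)^{1/2}$. The right edge nodes are symmetric.

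**Displacement inside a block.** Fix a block $I$ of length $2^{-i}$ that is split, and let $q_I$ be the increment of $Q$ over it. By (5), $Q'\le2q_I/|I|$ on $I$. Rescale $I$ to length one. It receives $m=n2^{-i}$ points. Its split nodes at depth $j$ have length $2^{-j}$ and budget $\beta_j=2^{-j}B_i/\sqrt J\ge1$.

Consider the $s$-th point, and let $e_j$ be its displacement at depth $j$. Let $\mathcal G_j$ be generated by its input to the block and by the signs that earlier points recorded at depths less than $j$. This field determines the node $v$ reached at depth $j$, the position $y$ on arrival there, and the number $r-1$ of earlier visits to $v$. Also, $e_j$ is $\mathcal G_{j+1}$-measurable.

The sign sequences at depth $j$ are independent of those at smaller depths, and the $s$-th input is independent of all earlier points. Given $\mathcal G_j$, the first $r-1$ signs at $v$ therefore have their unconditional law. So $\delta$ is conditionally symmetric, with second moment $\gamma_r$.

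By (2),
$$|e_j|\le2^{-j}|\delta|,\qquad \big|e_j+\delta\operatorname{dist}(y,\partial v)\big|\le2^{-j}\delta^2 .$$
Consequently,
$$\mathbb E[e_j^2\mid\mathcal G_j]\le4^{-j}\gamma_r,\qquad \big|\mathbb E[e_j\mid\mathcal G_j]\big|\le2^{-j}\gamma_r .$$

As $s$ varies, each pair $(v,r)$ at depth $j$ occurs exactly once. The centered displacements are martingale differences in $j$. By Lemma 2, their sum has squared norm at most
$$C\sum_j4^{-j}\Big(\frac m{\beta_j^2}+2^j\Lambda\Big)\le C\Big(\frac{mJ^2}{B_i^2}+\Lambda\Big).$$
Since $\sum_j1/\beta_j\le2$, the sum of the conditional means has norm at most
$$C\sum_j2^{-j}\Big(\frac m{\beta_j^4}+2^j\Lambda\Big)^{1/2}\le C\Big(\frac{\sqrt{mJ}}{B_i}+\sqrt\Lambda\Big).$$
The squared norm of the price displacement in $I$ is thus at most $Cq_I^2(\rho n+\Lambda)$. Each point enters at most one block, and $\sum_Iq_I^2\le W^2$. This bounds the first term of (4).

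**Rounding to leaves.** We have $n\|\Pi Q-Q\|_2^2\le n\sum_v|v|\operatorname{osc}_v(Q)^2$, where the sum is over leaves and $\operatorname{osc}_v(Q)$ is the increment of $Q$ over $v$. There are three kinds of leaf.

- Leaves with $n|v|=1$ contribute at most $W^2$ in total.
- There are at most two edge leaves with $\beta_v<1$. Each has length less than $(20/B)^3$, so they contribute at most $Cn/B^3$.
- A leaf with $\beta_v<1$ in a block $I$ of length $2^{-i}$ has increment at most $2q_I\sqrt J/B_i$. These leaves contribute at most $CnJ/B^2$.

This proves (4). ∎

### A.5 One run

**Lemma 3.** *For fixed $\hat\vartheta$ and $\hat Q$, the expected loss of one position in a run of length $n$ is at most*
$$C\big(n|\hat\vartheta-\vartheta|^2+n\|\hat Q-Q\|_2^2+\rho n+\log2n\big).$$

*Proof.* The scores $\hat o_t$ are independent and have a common continuous law. Their sequential ranks are independent, each uniform on its possible values (Rényi, 1962). So the $V_t$ are independent uniforms, and Proposition 2 applies.

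Each leaf receives $n|v|$ uniform points. Hence
$$\sum_t\mathbb E\big(p_t-Q(X_t)\big)^2=n\|\Pi\hat Q-Q\|_2^2\le n\|\hat Q-Q\|_2^2+n\|\Pi Q-Q\|_2^2 .$$
By (1) and (4), it remains to bound $\sum_t\mathbb E\,\ell(Q(X_t))$.

Uniformly in the context, $|\hat o-o|\le e:=C|\hat\vartheta-\vartheta|$. Let $\hat U$ be the population rank of $\hat o$ in its group. The quantile function of $\hat o$ is within $e$ of $Q_g$, so $|Q_g(\hat U)-o|\le2e$. Now
$$\ell(Q(X))=2\int_{s\text{ between }U\text{ and }X}|Q_g(s)-o|\,Q'(s)\,ds .$$

Since $o$ has bounded density, the part of this integral with $|Q_g(s)-o|\le4e$ has expectation at most $Ce^2$. For every other $s$, the difference $Q_g(s)-Q_g(\hat U)$ has the same sign as $Q_g(s)-o$ and at least half its size. Such an $s$ lies between $\hat U$ and $X$. This part of the integral is therefore at most
$$4K\big(Q(X)-Q(\hat U)\big)^2\le8K\big(Q(X)-Q(V)\big)^2+8K\big(Q(V)-Q(\hat U)\big)^2 .$$
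The first term is controlled by (4). By Lemma 1, the second has expectation at most $C/t$ for the $t$-th customer. Summing over $t$ proves the lemma. ∎

### A.6 Proof of Theorem 1

**Fairness.** Every completed run and every probe round gives all positions the same multiset of prices. During a run, (3) holds for each position, and hence for each group's average count vector. So $\Gamma_t\le B$ and $\Gamma_T=0$.

**Estimation.** Put $E_k=\mathbb E|\hat\vartheta_k-\vartheta|^2$. The regressors of epoch $k$, including the decision to probe, are independent of that epoch's demand noise. Given a nonsingular Gram matrix $G_k$, least squares is unbiased with covariance $\sigma^2G_k^{-1}$. Moving to a nearest point of $\Theta$ at most doubles the error. Thus
$$E_k\le C\,\mathbb E\min\{1,\ 1/\lambda_{\min}(G_k)\}.$$

Without a probe, $\lambda_{\min}(G_k)\ge m_k$. A probe has expected Gram matrix at least $cm_kI$ by (A2). By Hoeffding's inequality, its Gram matrix is at least $cm_kI/2$ except with probability $Ce^{-cm_k}$. In either case,
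$$\mathbb E\big[\min\{1,1/\lambda_{\min}(G_k)\}\ \big|\ \text{main run}\big]\le C/m_k, \tag{8}$$
and so $E_k\le C/m_k$.

Changing every score by at most $e$ changes its empirical quantile function by at most $e$. Lemma 1 therefore gives $\mathbb E\|\hat Q_k-Q\|_2^2\le C(E_k+1/n_k)$. By Lemma 3, any run of length $n$ in epoch $k$ has expected loss at most
$$C(nE_{k-1}+\rho n+\log2n). \tag{9}$$

**General instances.** A probe loses at most $Cm_k$. Since $n_k/m_{k-1}\le Cm_k$, the expected loss of a completed epoch is at most $Cm_k$.

The final epoch has $O(\log T)$ runs, and the last completed epoch has $n_k\ge cT$. (If no epoch is completed, $T$ is bounded and there is nothing to prove.) Summing gives $\mathcal L\le C(\sqrt T+\rho T)$. The estimation bound is $E_k\le C/m_k$ for the last completed epoch.

**Instances with $\zeta\ge\zeta_0$.** Constants may now depend on $\zeta_0$. We claim that, for some $c_1>0$,
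$$\Pr(\lambda_k<c_1n_k)\le Cm_k/n_k. \tag{10}$$

The second-moment matrix of $\phi$ is bounded below, and $f$ is at distance at least $\zeta_0$ from the span of $\phi$. So the second-moment matrix of $(f,\phi)$ is bounded below. For a suitable $c_1$, the Gram matrix of $(f,\phi)$ over the main run is at least $4c_1n_kI$, except with probability $C/n_k$. If in addition $\sum(p-f)^2\le c_1n_k$, the triangle inequality for singular values gives $\lambda_k\ge c_1n_k$.

For $0<\epsilon<1/2$ we have
$$(p-f)^2\le W^2\mathbf 1\{\bar U<\epsilon\}+C\epsilon^{-2}\ell(p). \tag{11}$$
To see this, let $\bar U\ge\epsilon$. If $|F(p)-U|\le\epsilon/2$, then (5) and (6) give $|p-f|\le4W|F(p)-U|/\epsilon$. Otherwise that bound is trivial. Now apply (1).

Fix $\epsilon$ with $3\epsilon KW^2\le c_1/2$. Except with probability $C/n_k$, at most $3\epsilon Kn_k$ customers of the main run have $\bar U<\epsilon$. The main run has expected loss at most $Cm_k$. Markov's inequality applied to the second term of (11) now proves (10).

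Combining (8) and (10) gives $E_k\le C/n_k$. The probability of a probe is at most $Cm_k/n_k$: this follows from (10) if $m_k\le c_1n_k$, and is trivial otherwise. The expected loss from probing in epoch $k$ is thus at most $Cm_k^2/n_k\le C(1+\rho n_k)$.

Summing (9) over all $O(\log T)$ runs gives $\mathcal L\le C(\rho T+\log^2T)$. For $2\le B\le\sqrt T$ we have $\log^2T\le C\rho T$. Proposition 1(i) completes the proof. ∎

### A.7 Proof of Theorem 2(a)

It suffices to treat $B\ge B_0$ for a large constant $B_0$, since a policy with a smaller cap is also $B_0$-fair.

Fix two groups $g$ and $h$. Give position $i$ the weight $a_i=1/k_g$ if it belongs to $g$, $a_i=-1/k_h$ if it belongs to $h$, and $a_i=0$ otherwise. Put
$$X_{t,i}=F(p_{t,i}),\qquad Z_t=\sum_{s\le t}\sum_ia_i\delta_{X_{s,i}},\qquad \mathcal E=\sum_{t,i}\mathbb E(X_{t,i}-U_{t,i})^2 .$$
Fairness gives $\|Z_t\|\le2B$. We show that $\mathcal E\ge c\rho T$. Since $\rho T\ge c\log^2T$, Proposition 1 then proves the claim for $T\ge C$.

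**Test functions.** In this proof, $J=\lfloor\frac12\log_2B\rfloor$. Let $v$ range over the dyadic intervals of lengths $2^{-1},\dots,2^{-J}$, with probability weights $\mu(v)=|v|/J$.

Let $\chi_v$ vanish outside $v$ and interpolate linearly the values $0,1,0,-1,0$ at the five quarter points of $v$. Then
$$\int\chi_v=0,\qquad \int\chi_v^2=|v|/3,\qquad |\chi_v'|=4/|v|\ \text{ on }v .$$
The derivative $\chi_v'$ is a multiple of the difference of the Haar functions of the two children of $v$. These derivatives are therefore orthogonal.

For $v'\subsetneq v$, the zero mean of $\chi_{v'}$ gives
$$\frac{|\langle\chi_v,\chi_{v'}\rangle|}{\sqrt{|v||v'|}}\le4\Big(\frac{|v'|}{|v|}\Big)^{3/2}.$$
So the Gram matrix of the functions $\chi_v/\sqrt{|v|}$ has bounded absolute row sums. For every $z\in L^2[0,1]$, it follows that
$$\sum_v\frac{\langle z,\chi_v\rangle^2}{|v|}\le C\|z\|_2^2,\qquad \sum_v|v|\,\langle z,\chi_v'\rangle^2\le16\|z\|_2^2. \tag{12}$$

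**Step 1: most tests of a fair record are small.** We show that there is an absolute constant $A\ge1$ such that every finitely supported $Z$ with $\|Z\|\le2B$ satisfies
$$\mu\{v:|Z(\chi_v)|>\alpha_v\}\le\frac1{128},\qquad \text{where }\alpha_v=\frac{AB|v|}{\sqrt J}. \tag{13}$$

We use the Calderón–Zygmund decomposition. An atom at $1$ affects no test and can be discarded. Call a dyadic interval $I$ *heavy* if $|Z|(I)>1024B|I|$. The maximal heavy intervals cover the support of $Z$ and have total length at most $1/512$. So the intervals $v$ contained in one of them have $\mu$-mass at most $1/512$.

Let $z$ equal $Z(I)/|I|$ on each maximal heavy interval $I$, and zero elsewhere. The parent of such an interval is not heavy, so $|z|\le2048B$. By (12),
$$\sum_v\mu(v)\Big(\frac{\langle z,\chi_v\rangle}{|v|}\Big)^2\le\frac{CB^2}J .$$

If $v$ lies in no maximal heavy interval, then
$$|Z(\chi_v)-\langle z,\chi_v\rangle|\le\sum_{I\subsetneq v}|Z|(I)\,\frac{4|I|}{|v|},$$
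where $I$ ranges over the maximal heavy intervals. Summed over these $v$, the right side is at most $4\|Z\|\le8B$. Hence, over these $v$,
$$\sum_v\mu(v)\frac{|Z(\chi_v)-\langle z,\chi_v\rangle|}{|v|}\le\frac{8B}J .$$
Markov's inequality applied to the two weighted sums proves (13).

**Step 2: uncorrected ranks would fail the tests.** Put
$$\tau_v=\Big\lceil\frac{96\,\alpha_v^2}{|v|\sum_ia_i^2}\Big\rceil .$$
Since $|v|\ge B^{-1/2}$, we have $\alpha_v\ge1$. For large $B_0$,
$$\tau_v\le C\alpha_v^2/|v|\le CB^2/J\le T/2 .$$

Independently of the experiment, draw $v$ from $\mu$ and then draw $s$ uniformly from $\{0,\dots,T-\tau_v\}$. Define
$$y_{t,v}=\sum_ia_i\big(\chi_v(X_{t,i})-\chi_v(U_{t,i})\big),\qquad Y=\sum_{t=s+1}^{s+\tau_v}y_{t,v},\qquad N=\sum_{t=s+1}^{s+\tau_v}\sum_ia_i\chi_v(U_{t,i}).$$
Then $Y+N=Z_{s+\tau_v}(\chi_v)-Z_s(\chi_v)$.

Given $(v,s)$, the variable $N$ is a sum of independent centered terms bounded by one, with variance $\Sigma\ge32\alpha_v^2$. Hence $\mathbb EN^4\le3\Sigma^2+\Sigma\le4\Sigma^2$. The Paley–Zygmund inequality gives $\Pr(|N|\ge4\alpha_v)\ge1/16$.

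Given $v$, each of $s$ and $s+\tau_v$ has a law bounded by twice the uniform law on $\{0,\dots,T\}$. By (13), the probability that either endpoint test exceeds $\alpha_v$ in absolute value is at most $1/32$. So $|Y|\ge2\alpha_v$ with probability at least $1/32$, and
$$\mathbb E\big[Y^2/\alpha_v^2\big]\ge1/8. \tag{14}$$

**Step 3: the cost of the corrections.** Let $\mathcal F_{t-1}$ be the history before round $t$, and put $\bar y_{t,v}=\mathbb E[y_{t,v}\mid\mathcal F_{t-1}]$. Split $Y$ into its conditional means and a martingale. For fixed $(v,s)$, with sums over the window,
$$\mathbb EY^2\le2\tau_v\sum_t\mathbb E\bar y_{t,v}^2+2\sum_t\mathbb Ey_{t,v}^2 .$$
Each round belongs to at most $\tau_v$ windows. Also $\tau_v^2/\alpha_v^2\le CB^2/J$ and $\tau_v/\alpha_v^2\le C/|v|$. Averaging over $(v,s)$ and using (14) gives
$$cT\le\frac{B^2}{J^2}\sum_{t,v}|v|\,\mathbb E\bar y_{t,v}^2+\sum_{t,v}\mathbb Ey_{t,v}^2. \tag{15}$$

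For the second sum, at most two intervals of each length have $\chi_v(X)\ne\chi_v(U)$. Each difference is at most $4|X-U|/|v|$. So this sum is at most $C4^J\mathcal E\le CB\mathcal E$.

For the first sum, let $G_{t,i}$ be the conditional distribution function of $X_{t,i}$ given $\mathcal F_{t-1}$. The rank $U_{t,i}$ is conditionally uniform, so
$$\bar y_{t,v}=\sum_ia_i\int_0^1\chi_v'(u)\big(u-G_{t,i}(u)\big)\,du .$$
Moreover,
$$\int_0^1\big(G_{t,i}(u)-u\big)^2du=\int_0^1\big(G_{t,i}^{-1}(u)-u\big)^2du\le\mathbb E\big[(X_{t,i}-U_{t,i})^2\mid\mathcal F_{t-1}\big].$$
Both integrals equal the integral of $2|u-u'|$ over the region between the graph of $G_{t,i}$ and the diagonal. The inequality is the optimality of the monotone coupling. By (12), the first sum in (15) is therefore at most $C\mathcal E$.

We conclude that $cT\le(B^2/J^2+B)\,\mathcal E$. Since $J^2\le CB$, this gives $\mathcal E\ge c\rho T$. ∎

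### A.8 Proof of Theorem 2(b)

We adapt the uninformative-price argument of Broder and Rusmevichientong (2012), in the form used by Anonymous (2026). Constants may depend on the instance.

Write the fair price at $\vartheta_0$ as $f_0=\phi^\top\alpha_0$, and set $\vartheta_h=\vartheta_0+h(1,-\alpha_0)$. For small $h>0$ this parameter lies in $\mathcal N$. It changes mean demand by $h(p-f_0)$.

When the groups are translates, $f$ is obtained from $o$ by replacing its group mean with its population mean, and $\ell(p)=(p-f)^2$. In particular, $\theta_h$ is a positive multiple of $\theta_0$, so the groups remain translates. Recentering the oracle price $o_h=(2|b_0|o_0-hf_0)/(2(|b_0|-h))$ gives
$$f_h-f_0=\frac{hf_0}{2(|b_0|-h)} .$$

Let $\mathcal L_h$ be the expected loss under $\vartheta_h$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_h)=\frac{h^2\mathcal L_0}{2\sigma^2}.$$
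If this is at most $1/8$, Pinsker's inequality gives $\mathbb P_0(\mathcal A)+\mathbb P_h(\mathcal A^c)\ge3/4$ for every event $\mathcal A$.

**Regret.** Take $h=T^{-1/4}$. We may assume $\mathcal L_0\le\sigma^2\sqrt T/4$, since otherwise the loss is already large enough. Let $\mathcal A$ be the event that the price path is at least as close to $f_h$ as to $f_0$ in Euclidean distance.

Under both laws, $\sum(f_h-f_0)^2\ge c\sqrt T$ with probability at least $7/8$. At least a quarter of this sum is lost on $\mathcal A$ under $\vartheta_0$, and on $\mathcal A^c$ under $\vartheta_h$. Hence $\mathcal L_0+\mathcal L_h\ge c\sqrt T$. Thus $\bar{\mathcal L}:=\sup_{\mathcal N}\mathcal L\ge c\sqrt T$.

**Estimation.** Take $h^2=\sigma^2/(4\bar{\mathcal L})$, which tends to zero, and let $\mathcal A=\{\hat b\ge b_0+h/2\}$. One of the two mean squared errors is then at least $3h^2/32$.

For large $T$, Proposition 1(i) gives $\sup_{\mathcal N}R\ge c\bar{\mathcal L}$. Both claims follow. ∎

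### A.9 Proof of Theorem 3

**Policy.** Put $m=\lceil\sqrt T\rceil$ and $B=T^{1/4}\log T$. Offer each of the first $m$ customers $\underline p$ or $\overline p$ by a fair coin, and call this price law $\nu_0$.

Fit $\hat\vartheta$ and $\hat Q$ to these customers as in Algorithm 1, using the empirical group shares. Hoeffding's inequality and Lemma 1 give, as in Appendix A.6,
$$\mathbb E|\hat\vartheta-\vartheta|^2+\mathbb E\|\hat Q-Q\|_2^2\le C/m .$$
Then give each group its own run of length $n\in[T,2T)$, which advances when that group arrives. Stop all runs at the horizon. Let $\nu_1$ be the law of $\Pi\hat Q$ at a uniform point.

**Revenue.** Losses are nonnegative, so Lemma 3 also bounds an unfinished run. The expected total loss is at most
$$C(m+T/m+\rho T+\log T)\le C\sqrt T .$$

In (7), the terms $\psi_g(f)$ have mean zero. Let $N_g'$ be the number of arrivals from group $g$ after period $m$. By (3), the terms $\psi_g(p)$ sum to $\sum_gN_g'\int\psi_g\,d\nu_1+O(m+B)$. The counts $N_g'$ are independent of $\nu_1$ and have means $(T-m)\omega_g$, so the leading term has mean zero. The regret is therefore at most $C\sqrt T$.

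**Parity.** Let $N_g(t)$ count the arrivals from group $g$ by time $t$. By Hoeffding's inequality, with probability at least $1-1/T$, the following hold for all $g$ and $t\le T$:

- $|N_g(t)-\omega_gt|\le C\sqrt{t\log T}$;
- the numbers of low and high coin prices offered to $g$ by time $t$ differ by at most $C\sqrt{m\log T}$.

Put $t'=\min\{t,m\}$. On this event, $|N_g(t')-N_g(t)t'/t|\le C\sqrt{m\log T}\le CB$. Together with (3), this puts the counting measure of the offers to $g$ within $CB$ of
$$N_g(t)\Big(\frac{t'}t\,\nu_0+\frac{t-t'}t\,\nu_1\Big).$$
The law in parentheses is the same for all groups. For $t\ge C\log T$ we have $N_g(t)\ge t/(2K)$, and dividing by $N_g(t)$ proves the bound. For smaller $t$ the bound is trivial. ∎
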